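# Topological Schrödinger Bridges Beyond Gaussians: A Universal Closed Form

Claude

*Autonomous unpublished manuscript*

## Abstract

The *topological Schrödinger bridge* matches two distributions of signals on a graph or a simplicial complex, relative to a topology-aware linear diffusion. Yang (2025) solved it in closed form when both distributions are Gaussian. In this work, we remove the Gaussian assumption. For arbitrary densities with finite second moments and finite cost, we give a stochastic interpolant that meets both marginals exactly, together with formulas for the optimal cost and drift. Their errors are bounded, with *absolute constants*, by the *square* of a filtered Wasserstein distance between the marginals and their Gaussian fits. The Gaussian theorem is the case of zero error. We then show that topological diffusion makes this error small for signals far from Gaussian, including filtered non-Gaussian noise and interacting Gibbs fields. For heat diffusion at rate $c$, the error is $O(1/n+n/c)$ on every connected graph with $n$ nodes. On a $d$-dimensional torus of side $N$ it is $O(N^{-d}+(N/c)^d)$, and we prove a matching lower bound for the cost formula. For the Euclidean Brownian reference, the error of that formula can be of order $n$.

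## 1 Introduction

The *Schrödinger bridge* (SB) problem asks for the process that joins two given distributions and is closest in relative entropy to a reference process (Léonard, 2014). For signals on the nodes or edges of a network, Yang (2025) proposed references whose drift is a polynomial in a graph or Hodge Laplacian. The main result of that work (Theorems 6 and 7) describes the bridge between two *Gaussian* distributions, as a stochastic interpolant and as a stochastic differential equation (SDE). It extends the formula of Bunne et al. (2023) for scalar drifts.

Gaussian bridges are now known for general linear references (Chen et al., 2016; Akyildiz et al., 2024; Zhang & Stumpf, 2025), and related problems have been solved on Hilbert spaces (arXiv:2612.46966). Less is known about what these formulas say for other marginals. For strongly log-concave marginals, they bound the Hessians of the Schrödinger potentials (Chewi & Pooladian, 2022; Del Moral, 2025). For Gaussian mixtures, they give feasible bridges that are generally suboptimal (Ganguly et al., 2026; arXiv:2612.19588). We treat marginals with no structural assumption, and make three contributions.

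(i) We extend the closed form to general marginals (Theorems 1 and 2). The interpolant, the cost and the drift carry an explicit error, which vanishes in the Gaussian case. The error is quadratic in a weighted distance to Gaussianity. Its constants do not depend on the dimension, the reference or the marginals.

(ii) We prove that the closed form is *universal* (Theorem 6 and Corollary 7). For weakly dependent signals, the error is small whenever the modes that the reference couples are spread over the domain. The main tool is an anisotropic Stein inequality for the Wasserstein distance.

(iii) We show that the rate is optimal (Theorem 8). On a torus of side $N\to\infty$, the cost formula for skewed signals is asymptotically exact if and only if $c/N\to\infty$.

**Notations.** For $M\succ0$, let $|x|_M^2=x^\top Mx$. For a random vector, $\|X\|_M=(\mathbb E|X|_M^2)^{1/2}$, and $W_M$ is the associated 2-Wasserstein distance. For a matrix, $\|\cdot\|$ is the operator norm. We write $\mathrm{KL}$ for relative entropy and $\mathsf I(\pi)$ for the mutual information of a coupling $\pi$. A law is *isotropic* if it has mean $0$ and covariance $I$.

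## 2 Background

### 2.1 Topological Schrödinger Bridge Problem

Let $L\in\mathbb R^{n\times n}$ be the symmetric positive semidefinite Laplacian of a graph or a simplicial complex. The reference $\mathbb Q$ is the law on $[0,1]$ of
$$
dY_t=(H_tY_t+\alpha_t)\,dt+g_t\,dW_t,\qquad Y_0\sim\nu_0,
$$
with continuous coefficients and scalar $g_t>0$. It is *topological* if every $H_t$ is a polynomial in $L$. Section 3 allows arbitrary matrices $H_t$, so it also covers a Laplacian that changes with time. The bridge $\mathbb P$ minimizes $\mathrm{KL}(\cdot\|\mathbb Q)$ over path measures with end marginals $\nu_0$ and $\nu_1$.

Throughout, $\nu_0$ and $\nu_1$ have densities and finite second moments. Their means and covariances are $\mu_i$ and $\Sigma_i$, and $\gamma_i=\mathcal N(\mu_i,\Sigma_i)$ are their *Gaussian fits*. We assume $\mathrm{KL}(\nu_1\|\gamma_1)<\infty$, which makes the optimal cost finite.

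Given $Y_0=x$, the reference is Gaussian with mean $\Psi_tx+\xi_t$ and cross-covariances $K_{st}$, where $\dot\Psi_t=H_t\Psi_t$ and $\Psi_0=I$. We write $p_{t|s}$ for its transition densities. The two endpoints interact through the invertible matrix
$$
J=\Psi_1^\top K_{11}^{-1}.
$$
For a topological reference, $J$ is a positive definite function of $L$. For the *heat reference*, $H_t=-cL$ and $g_t=g$, it is the low-pass filter
$$
J=g^{-2}j(cL),\qquad j(x)=x/\sinh x,\quad j(0)=1. \tag{1}
$$

Put $R_t=K_{t1}K_{11}^{-1}$ and $\bar R_t=\Psi_t-R_t\Psi_1$. By Gaussian conditioning, joining a random pair $(X_0,X_1)$ with the bridges of $\mathbb Q$ gives the process
$$
X_t=\bar R_tX_0+R_tX_1+\xi_t-R_t\xi_1+Z_t. \tag{2}
$$
Here $Z$ is an independent centered Gaussian process with covariance $K_{st}-K_{s1}K_{11}^{-1}K_{1t}$.

### 2.2 Gaussian Topological SB

Take a singular value decomposition $\Sigma_0^{1/2}J\Sigma_1^{1/2}=O_0SO_1^\top$ with $S=\operatorname{diag}(s_k)$. Let
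$$
\rho_k=\frac{2s_k}{1+\sqrt{1+4s_k^2}},\qquad \varrho=\operatorname{diag}(\rho_k),\qquad C=\Sigma_0^{1/2}O_0\varrho\,O_1^\top\Sigma_1^{1/2},
$$
so that $s_k=\rho_k/(1-\rho_k^2)$. Let $\pi^G$ be the law of a Gaussian pair $(G_0,G_1)$ with marginals $\gamma_0,\gamma_1$ and cross-covariance $C$ (Janati et al., 2020).

In this notation, the theorem of Yang (2025) says that the bridge $\mathbb P^G$ between $\gamma_0$ and $\gamma_1$ is (2) with endpoints $(G_0,G_1)$. It is a diffusion with an explicit affine drift $f_t^G$. The same holds for general $H_t$ (Chen et al., 2016; Akyildiz et al., 2024). Relative to the reference started from $\gamma_0$, its cost is
$$
\begin{aligned}
\mathsf V_G={}&\tfrac12\Big[|\mu_1-\Psi_1\mu_0-\xi_1|^2_{K_{11}^{-1}}+\operatorname{tr}K_{11}^{-1}(\Sigma_1+\Psi_1\Sigma_0\Psi_1^\top)-n+\log\frac{\det K_{11}}{\det\Sigma_1}\Big]\\
&-\sum_k\big[s_k\rho_k+\tfrac12\log(1-\rho_k^2)\big].
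\end{aligned}
$$

## 3 Topological SB with General Marginals

We measure non-Gaussianity with the weights
$$
M_i=\Sigma_i^{-1/2}O_iSO_i^\top\Sigma_i^{-1/2},\qquad i=0,1.
$$
They are the positive definite solutions of
$$
M_0\Sigma_0M_0=J\Sigma_1J^\top,\qquad M_1\Sigma_1M_1=J^\top\Sigma_0J, \tag{3}
$$
and they give little weight to modes that the reference couples weakly.

Let $T_i$ be any almost everywhere invertible map that pushes $\gamma_i$ to $\nu_i$, and set
$$
w_i=\|T_i(G_i)-G_i\|_{M_i},\qquad w=w_0+w_1.
$$
The optimal transport maps for the costs $|\cdot|^2_{M_i}$ are such maps, and for them $w_i=W_{M_i}(\nu_i,\gamma_i)$. Each depends on the other marginal only through its covariance.

**Theorem 1.** *Let $(G_0,G_1)\sim\pi^G$, and let $\hat{\mathbb P}$ be the law of the stochastic interpolant*
$$
\hat X_t=\bar R_t\,T_0(G_0)+R_t\,T_1(G_1)+\xi_t-R_t\xi_1+Z_t. \tag{4}
$$

*(i) The end marginals of $\hat{\mathbb P}$ are $\nu_0$ and $\nu_1$, and*
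$$
\mathrm{KL}(\hat{\mathbb P}\|\mathbb P)\le\mathrm{KL}(\hat{\mathbb P}\|\mathbb Q)-\mathrm{KL}(\mathbb P\|\mathbb Q)\le w^2,\qquad \mathrm{KL}(\mathbb P\|\hat{\mathbb P})\le3w^2.
$$

*(ii) The optimal cost is*
$$
\mathrm{KL}(\mathbb P\|\mathbb Q)=\mathsf V_G+\mathrm{KL}(\nu_1\|\gamma_1)+\delta,\qquad -2w_0w_1\le\delta\le\tfrac12w^2. \tag{5}
$$

*(iii) There is a coupling of $X\sim\mathbb P$ and $G\sim\mathbb P^G$ such that, for all $t$,*
$$
X_t-G_t=\bar R_t(X_0-G_0)+R_t(X_1-G_1),\qquad \|X_0-G_0\|_{M_0}=w_0,\quad \|X_1-G_1\|_{M_1}\le4w.
$$

*Proof.* The full proof is in Appendix B.1. It has two ideas.

1. We pull the unknown optimal coupling back through $T_0$ and $T_1$. This gives a coupling of the Gaussian fits with the same mutual information. Its loss in the Gaussian problem is exactly its relative entropy $\Delta$ with respect to $\pi^G$.
2. The first-order effect of the maps involves only conditional means of this coupling. It is at most $w\sqrt{2\Delta}$, so the loss $\Delta$ absorbs it. ∎

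For Gaussian marginals we may take $T_i=\mathrm{id}$. Then $w=0$ and $\mathbb P=\hat{\mathbb P}$, which is the interpolant formula of Yang (2025). For the optimal maps, every coupling satisfies $\|X_i-G_i\|_{M_i}\ge w_i$. Hence (iii) is sharp up to an absolute factor: in these norms, the Gaussian formula describes the optimal coupling as accurately as the Gaussian fits describe the marginals.

**Relation to stability estimates.** The endpoint law of (4) is a *shadow* of $\pi^G$ in the sense of Eckstein & Nutz (2022). Their argument bounds its excess cost by a multiple of $w\sqrt{\operatorname{tr}S}$, which is linear in $w$ and grows with the number of coupled modes. Chiarini et al. (2024) prove a quadratic bound when one marginal moves and the unperturbed potential is semiconcave. The case $w_0=0$ of (5) is essentially an instance of their result. It cannot be applied twice to move both marginals, because the intermediate potential need not be semiconcave. Quadratic bounds with two moving marginals appear for unregularized transport in Manole et al. (2024). For recent stability results on entropic maps, see arXiv:2612.46993.

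We next extend the SDE representation. Let $f^\star_t$ be the Markov drift of $\mathbb P$, and define
$$
b_t(x,y)=H_tx+\alpha_t+g_t^2\nabla_x\log p_{1|t}(y|x),\qquad h_t(x)=\mathbb E\Big[\frac{d\nu_1}{d\gamma_1}(G_1)\,\Big|\,G_t=x\Big],
$$
where $G\sim\mathbb P^G$. The function $b_t$ is affine in $(x,y)$. The function $h_t$ is the integral of a Gaussian kernel against $\nu_1$, and involves no transport map.

**Theorem 2 (SDE representation).**

*(a) The drift $\hat f_t(x)=b_t(x,\mathbb E[\hat X_1|\hat X_t=x])$ satisfies*
$$
\tfrac12\int_0^1g_t^{-2}\,\mathbb E\big|\hat f_t(\hat X_t)-f_t^\star(\hat X_t)\big|^2dt\le w^2.
$$

*(b) Let $\tilde{\mathbb P}$ be the Doob transform of the Gaussian bridge given by*
$$
dX_t=\big[f^G_t(X_t)+g_t^2\nabla\log h_t(X_t)\big]dt+g_t\,dW_t,\qquad X_0\sim\nu_0.
$$
*If $\nu_0$ is Gaussian, then $\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})\le\frac12w_1^2$. If $\nu_0$ is arbitrary and $\nu_1=e^{-V}$ with $\nabla^2V\succeq(\Lambda\Sigma_1)^{-1}$ for some $\Lambda\ge1$, then $\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})\le\Lambda w^2$.*

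The proof is in Appendix B.2. For Gaussian marginals and $T_i=\mathrm{id}$, both drifts reduce to $f^G_t$.

## 4 Universality on Topological Domains

From now on the reference is topological and the maps $T_i$ are optimal. A signal with identically distributed independent non-Gaussian entries is at squared Euclidean Wasserstein distance of order $n$ from its Gaussian fit. We show that $w$ can nevertheless tend to zero.

A *Stein kernel* of a centered random vector $\zeta$ is a square-integrable random matrix $\tau$ such that $\mathbb E[\zeta\phi(\zeta)]=\mathbb E[\tau\nabla\phi(\zeta)]$ for all smooth $\phi$ with bounded gradient. In particular $\mathbb E\tau=\operatorname{Cov}\zeta$. A Gaussian vector has a constant Stein kernel.

**Definition 3.** A centered field $\zeta\in\mathbb R^n$ is *$(\kappa,\sigma)$-weakly dependent* if $I\preceq\operatorname{Cov}\zeta\preceq\kappa^2I$, and there are a Stein kernel $\tau$ and a matrix $\omega$ with $\|\omega\|\le\sigma^2$ such that
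$$
\operatorname{Var}(u^\top\tau v)\le\sum_{i,l}\omega_{il}\,u_i^2v_l^2\qquad\text{for all }u,v\in\mathbb R^n.
$$

**Example 4 (Non-Gaussian white noise).** Let the $\zeta_i$ be independent and standardized, with densities $p_i$ that are positive on an interval and vanish outside it. Put $\tau_i(x)=p_i(x)^{-1}\int_x^\infty yp_i(y)\,dy$. By Fubini's theorem, $\tau=\operatorname{diag}(\tau_i(\zeta_i))$ satisfies the Stein identity, and $\operatorname{Var}(u^\top\tau v)=\sum_i\operatorname{Var}(\tau_i(\zeta_i))u_i^2v_i^2$. So Definition 3 holds with $\kappa=1$ and $\sigma^2=\max_i\operatorname{Var}\tau_i(\zeta_i)$ whenever this is finite. This includes uniform, exponential and Laplace noise, and Student noise with more than four degrees of freedom.

**Example 5 (Gibbs fields).** Let $L$ be the combinatorial Laplacian of a graph. Let $x$ have density proportional to $\exp(-\frac12x^\top Lx-\sum_iU_i(x_i))$, where $U_i\in C^3$, $0<a\le U_i''\le a'$ and $|U_i'''|\le b$. Put $\bar a=a'+\|L\|$. Then $\sqrt{\bar a}\,(x-\mathbb Ex)$ is weakly dependent with $\kappa^2=\bar a/a$ and $\sigma^2=\bar a^2b^2/a^5$ (Appendix C.2).

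The topology enters through the *localization index* of a matrix $M\succ0$:
$$
\operatorname{loc}(M)=\int_0^\infty\sum_{i=1}^n\big[\mathbf 1_{(\lambda,\infty)}(M)\big]_{ii}^2\,d\lambda .
$$
Each spectral projection of rank $k$ with constant diagonal gives an integrand of $k^2/n$. At the other extreme, $\operatorname{loc}(I)=n$.

**Theorem 6 (Universality).** *For $i=0,1$, let $\nu_i$ be the law of $\mu_i+F_i\zeta^{(i)}$, where $F_i$ is a positive definite function of $L$ and $\zeta^{(i)}$ is $(\kappa,\sigma)$-weakly dependent. Then Theorems 1 and 2 hold with*
$$
w^2\le8\kappa\sigma^2\|F_0F_1\|\operatorname{loc}(J).
$$

*Proof.* We outline the argument here and give it in full in Appendix C.1. Interpolate between $\zeta^{(i)}$ and its Gaussian fit. The laws along this path evolve by a second-order equation whose coefficient is the fluctuation of the Stein kernel. The entry of that coefficient for a pair of modes can be realized by moving mass along either mode. We send most of it along the mode with the smaller weight. ∎

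The filters $F_i$ include the square roots of the Matérn and diffusion kernels used by Yang (2025), now driven by non-Gaussian noise.

**Corollary 7 (Heat diffusion).** *Consider the heat reference with $c>0$.*

*(a) If $L$ is the combinatorial Laplacian of any connected unweighted graph, then*
$$
\operatorname{loc}(J)\le g^{-2}\,(2/n+80\,n/c).
$$

*(b) If $L$ is a Hodge Laplacian with harmonic projection $\Pi$ and smallest positive eigenvalue $\lambda_+$, then*
$$
\operatorname{loc}(J)\le g^{-2}\Big(\sum_i\Pi_{ii}^2+n\,j(c\lambda_+)\Big).
$$
*If the symmetries of the complex act transitively on the $n$ simplices, the sum equals $\beta^2/n$, where $\beta=\dim\ker L$ is the Betti number.*

The next theorem shows that the rate in Theorem 6 cannot be improved.

**Theorem 8 (Optimality).** *Let $\nu_0=\mathcal N(0,I)$. Let $\nu_1$ be as in Example 4, with identically distributed entries that have third moment $m_3\ne0$ and finite fourth moment $m_4$. Put $A=C^2$. For every topological reference, the remainder in (5) satisfies*
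$$
\delta\ \ge\ \frac{m_3^2\,\big(\sum_{i,l}A_{il}^3\big)^2}{18\max(3,m_4)\sum_iA_{ii}^2}. \tag{6}
$$

*(a) For the heat reference on the torus $(\mathbb Z/N\mathbb Z)^d$, with $N\ge3$ and $c\ge1$,*
$$
\delta\asymp w^2\asymp\operatorname{loc}(J)\asymp N^{-d}+(N/c)^d,
$$
*with constants that depend only on $d$, $g$ and the law of one entry.*

*(b) For the Brownian reference ($c=0$), $\delta/n$ is bounded below by a positive constant independent of $n$. Moreover $\delta/w^2\to\frac12$ as $g\to0$, so the constant $\frac12$ in (5) is optimal.*

Corollary 7 and Theorem 8 are proved in Appendices C.3 and C.4. The case $d=1$ shows that Corollary 7(a) is sharp up to constants for $c\ge1$.

**The universal regime.** On the torus, the reference couples about $n_c=(1+N/\sqrt c)^d$ modes, and the error is of order $n_c^2/n$. It vanishes as soon as $c\gg N\to\infty$, well below the mixing scale $c\asymp N^2$. In the window $N\ll c\ll N^2$ the number of coupled modes diverges. There the independent coupling has excess cost of order $n_c$, while that of (4) tends to zero. The linear estimate $w\sqrt{\operatorname{tr}S}\asymp n_c^{3/2}/\sqrt n$ would require $n_c\ll n^{1/3}$. The quadratic bound of Theorem 1 reaches the true threshold $n_c\ll n^{1/2}$ for the cost formula.

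## 5 Discussion and Conclusion

**On model training.** Bunne et al. (2023) and Yang (2025) use the Gaussian bridge as a prior for learned models. Theorem 2(b) quantifies this choice. Under its hypotheses, a single Doob correction of the Gaussian drift is within $O(w^2)$ of the optimal process, with no alternation between forward and backward policies.

**On limitations.** For non-Gaussian marginals our formulas are approximations with explicit errors, and they are informative only when $w$ is small at the scale of interest. The interpolant (4) requires a transport map for each marginal. The drift in Theorem 2(b) avoids these maps, but needs a Gaussian source or a strongly log-concave target. Our lower bound concerns the cost formula and the distance $w$. We do not prove a lower bound on the excess cost of (4).

**Conclusion.** The closed form of the Gaussian topological bridge is the exact case of a statement valid for general marginals. For weakly dependent signals, the error is controlled by the localization of the modes that the reference couples. Topological diffusion can make this error vanish for signals on which it grows linearly in $n$ under Brownian motion.

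## Appendix A: Preliminaries

We use the following standard results.

**(F1) Static reduction** (Csiszár, 1975; Léonard, 2014). Suppose some coupling of $\nu_0,\nu_1$ has finite entropy relative to the endpoint law $\mathbb Q_{01}$. Then there is a unique minimizer $\pi^\star$, and every coupling $\pi$ satisfies
$$
\mathrm{KL}(\pi\|\mathbb Q_{01})\ge\mathrm{KL}(\pi\|\pi^\star)+\mathrm{KL}(\pi^\star\|\mathbb Q_{01}).
$$
The bridge $\mathbb P$ is (2) with endpoint law $\pi^\star$. It is a Doob transform of $\mathbb Q$, with a Markov drift $f_t^\star$ and diffusion coefficient $g_t$. The relative entropy between two processes of the form (2) equals that between their endpoint laws.

**(F2) Optimal maps** (Villani, 2003, Theorem 2.12; 2009, Corollary 5.22). Between two densities with finite second moments, $W_M$ is attained by an almost everywhere invertible map. Optimal couplings can be chosen measurably in a parameter.

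**(F3) Functional inequalities** (Bakry et al., 2014; Chewi & Pooladian, 2022). Let $\nu=e^{-V}$ with $\nabla^2V\succeq M\succ0$. Talagrand's inequality states that $W_M^2(\nu',\nu)\le2\mathrm{KL}(\nu'\|\nu)$. The same bound therefore holds for the squared $M$-distance between the means. The Brascamp–Lieb inequality gives $\operatorname{Var}_\nu\phi\le\mathbb E_\nu|\nabla\phi|^2_{M^{-1}}$, and in particular $\operatorname{Cov}\nu\preceq M^{-1}$. If also $\nabla^2V\preceq M'$, the Cramér–Rao inequality gives $\operatorname{Cov}\nu\succeq M'^{-1}$.

**(F4) Girsanov's theorem** (Léonard, 2012). If $\mathrm{KL}(\mathbb P'\|\mathbb P)<\infty$, then under $\mathbb P'$ the canonical process has drift $f_t^\star(X_t)+g_t\eta_t$, where $\eta$ is adapted and $\frac12\mathbb E_{\mathbb P'}\int_0^1|\eta_t|^2dt\le\mathrm{KL}(\mathbb P'\|\mathbb P)$.

**(F5) Length of a curve** (Ambrosio et al., 2008, Theorem 8.3.1). Let $\nu_\theta$ be a weakly continuous curve of laws with finite second moments that solves $\partial_\theta\nu_\theta+\nabla\cdot(v_\theta\nu_\theta)=0$ in distributions. Then the $W_M$-distance between its ends is at most $\int(\int|v_\theta|_M^2\,d\nu_\theta)^{1/2}d\theta$.

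## Appendix B: The Closed Form for General Marginals

### B.1 Detailed proof of Theorem 1

**Step 1: Canonical coordinates.** Change variables by $x\mapsto O_0^\top\Sigma_0^{-1/2}(x-\mu_0)$ and $y\mapsto O_1^\top\Sigma_1^{-1/2}(y-\mu_1)$. Then both $\nu_i$ are isotropic and both $\gamma_i$ equal $\gamma=\mathcal N(0,I)$. Both norms $|\cdot|_{M_i}$ become $|\cdot|_S$, and $(x-\mu_0)^\top J(y-\mu_1)$ becomes $x^\top Sy$. From $s_k=\rho_k/(1-\rho_k^2)$ we get
$$
S(I-\varrho^2)S=S\varrho\preceq S\preceq(I-\varrho^2)^{-1}=I+S\varrho. \tag{7}
$$

Under $\pi^G$, the conditional law of either variable, given that the other equals $z$, is $\mathcal N(\varrho z,I-\varrho^2)$. The log-density of $\pi^G$ with respect to $\gamma\otimes\gamma$ is
$$
\iota(x,y)=x^\top Sy-\tfrac12|x|^2_{S\varrho}-\tfrac12|y|^2_{S\varrho}-\tfrac12\log\det(I-\varrho^2).
$$

For a coupling $\pi$ with isotropic marginals, define
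$$
\Phi(\pi)=\int x^\top Sy\,d\pi-\mathsf I(\pi).
$$
Then $\Phi(\pi^G)=\operatorname{tr}S\varrho+\frac12\log\det(I-\varrho^2)$, and integrating $\iota$ gives
$$
\mathsf I(\pi)-\int\iota\,d\pi=\Phi(\pi^G)-\Phi(\pi). \tag{8}
$$

In the original coordinates, every coupling $\pi$ of $\nu_0,\nu_1$ satisfies
$$
\mathrm{KL}(\pi\|\mathbb Q_{01})=\mathsf I(\pi)+\mathrm{KL}(\nu_1\|\gamma_1)+\int\log\frac{\gamma_1(y)}{p_{1|0}(y|x)}\,d\pi.
$$
The last integrand is a quadratic polynomial. Its only term involving both centered variables is $-(x-\mu_0)^\top J(y-\mu_1)$. Evaluating the other terms yields
$$
\mathrm{KL}(\pi\|\mathbb Q_{01})=\mathsf V_G+\mathrm{KL}(\nu_1\|\gamma_1)+\Phi(\pi^G)-\Phi(\pi). \tag{9}
$$
The product coupling has finite cost, so (F1) applies. Thus $\pi^\star$ maximizes $\Phi$, it has $\mathsf I(\pi^\star)<\infty$, and $\delta=\Phi(\pi^G)-\Phi(\pi^\star)$.

**Step 2: Pull back the optimal coupling.** Let
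$$
\hat\pi=(T_0,T_1)_\#\pi^G,\qquad q=(T_0^{-1},T_1^{-1})_\#\pi^\star,\qquad\Delta=\mathrm{KL}(q\|\pi^G).
$$
Here $\hat\pi$ is the endpoint law of (4), so it couples $\nu_0$ and $\nu_1$. The law $q$ couples $\gamma$ with $\gamma$. Since the maps are invertible,
$$
\mathsf I(q)=\mathsf I(\pi^\star),\qquad\mathsf I(\hat\pi)=\mathsf I(\pi^G),\qquad\Delta=\mathrm{KL}(\pi^\star\|\hat\pi).
$$
By (8), $\Delta=\Phi(\pi^G)-\Phi(q)<\infty$. With $r(u,v)=T_0(u)^\top ST_1(v)-u^\top Sv$, it follows that
$$
\Phi(\pi^\star)=\Phi(\pi^G)-\Delta+\int r\,dq,\qquad\Phi(\hat\pi)=\Phi(\pi^G)+\int r\,d\pi^G. \tag{10}
$$

**Step 3: Estimate the perturbation.** Put $e_0=T_0(u)-u$, $e_1=T_1(v)-v$ and $a_i=\|e_i\|_{S\varrho}$. By (7), $a_i\le w_i$. Expand
$$
r=e_0^\top S\varrho u+e_1^\top S\varrho v+e_0^\top S(v-\varrho u)+e_1^\top S(u-\varrho v)+e_0^\top Se_1 .
$$

Both $u$ and $u+e_0$ are isotropic, so $\mathbb E|u+e_0|^2_{S\varrho}=\mathbb E|u|^2_{S\varrho}$. Hence the first term has mean $-a_0^2/2$, and likewise the second has mean $-a_1^2/2$. The mean of the last term is at most $w_0w_1$ in absolute value. These statements hold under both $q$ and $\pi^G$.

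The third and fourth terms have mean zero under $\pi^G$. Under $q$, the chain rule gives
$$
\Delta=\int\mathrm{KL}\big(q(\cdot|u)\,\big\|\,\mathcal N(\varrho u,I-\varrho^2)\big)\,\gamma(du). \tag{11}
$$
By (F3), $\|\mathbb E_q[v|u]-\varrho u\|_{(I-\varrho^2)^{-1}}\le\sqrt{2\Delta}$. Since $e_0$ is a function of $u$, the Cauchy–Schwarz inequality and (7) give
$$
\mathbb E_q\big[e_0^\top S(v-\varrho u)\big]\le\|Se_0\|_{I-\varrho^2}\sqrt{2\Delta}=a_0\sqrt{2\Delta}.
$$
Conditioning on $v$ bounds the fourth term by $a_1\sqrt{2\Delta}$ in the same way. Writing $z=\sqrt{2\Delta}$, we obtain from (10)
$$
\Phi(\pi^\star)-\Phi(\pi^G)\le-\tfrac12z^2+(a_0+a_1)z-\tfrac12(a_0^2+a_1^2)+w_0w_1, \tag{12}
$$
$$
\Phi(\hat\pi)-\Phi(\pi^G)\ge-\tfrac12(a_0^2+a_1^2)-w_0w_1. \tag{13}
$$

**Step 4: Conclude.** Subtract (13) from (12) and use $2w_0w_1\le w^2/2$:
$$
0\le\Phi(\pi^\star)-\Phi(\hat\pi)\le-\tfrac12z^2+wz+\tfrac12w^2\le w^2.
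$$
The nonnegativity of the quadratic gives $z\le(1+\sqrt2)w$, so $\Delta\le3w^2$. With (9) and (F1), this proves (i).

Maximizing (12) over $z$ gives $-\delta\le a_0a_1+w_0w_1\le2w_0w_1$. Since $\Phi(\pi^\star)\ge\Phi(\hat\pi)$, (13) gives $\delta\le w^2/2$. This proves (ii).

By (11), (F2) and (F3), there is a triple $(u,v,v')$ with $(u,v)\sim q$, $(u,v')\sim\pi^G$ and $\|v-v'\|_{(I-\varrho^2)^{-1}}\le z$. Take $(X_0,X_1)=(T_0(u),T_1(v))$ and $(G_0,G_1)=(u,v')$. Then $\|X_0-G_0\|_S=w_0$, and by (7), $\|X_1-G_1\|_S\le w_1+z\le4w$. Return to the original coordinates and use the same $Z$ in (2) for both pairs. This proves (iii). ∎

### B.2 Detailed proof of Theorem 2

**Part (a).** Under $\hat{\mathbb P}$, conditionally on the endpoints, the canonical process is a bridge of $\mathbb Q$. It therefore has drift $b_t(X_t,X_1)$ on $[0,1)$. This drift is integrable on compact subintervals, so the drift in the natural filtration is $\mathbb E[b_t(X_t,X_1)|\mathcal F_t]$.

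By (F4), Theorem 1(i) and uniqueness of the semimartingale decomposition, the latter equals $f_t^\star(X_t)+g_t\eta_t$ with $\frac12\mathbb E\int_0^1|\eta_t|^2dt\le w^2$. Condition on $X_t$ and use that $b_t$ is affine:
$$
\hat f_t(X_t)-f_t^\star(X_t)=g_t\,\mathbb E[\eta_t|X_t].
$$
Jensen's inequality proves (a).

**Part (b).** For $t<1$, Bayes' rule gives $h_t(x)=\int p^G_{t|1}(x|y)\,\nu_1(dy)/p_t^G(x)$. Here $p^G_{t|1}$ and $p_t^G$ are the nondegenerate Gaussian densities of $G_t$ given $G_1$ and of $G_t$. So $h_t$ is finite, positive and smooth. The Doob transform is the measure
$$
\tilde{\mathbb P}=\int\nu_0(dx)\,\frac{h_1(X_1)}{h_0(x)}\,\mathbb P^G(\,\cdot\,|X_0=x),
$$
which has the form (2). In canonical coordinates, its endpoint kernel is
$$
\tilde\pi_x(dy)=e^{\iota(x,y)}\nu_1(dy)/h_0(x),\qquad h_0(x)=\int e^{\iota(x,y)}\nu_1(dy).
$$

The function $\log h_0$ grows at most quadratically: the upper bound follows from Bayes' formula and the lower bound from Jensen's inequality. Also $\int h_0\,d\gamma=1$, so $\int\log h_0\,d\gamma\le0$. By (8), every coupling $\pi$ of an isotropic law $\nu$ with $\nu_1$ satisfies
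$$
\int\mathrm{KL}\big(\pi(\cdot|x)\|\tilde\pi_x\big)\nu(dx)=\Phi(\pi^G)-\Phi(\pi)+\int\log h_0\,d\nu. \tag{14}
$$
In particular $\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})=\delta+\int\log h_0\,d\nu_0$. If $\nu_0=\gamma$, then (5) with $T_0=\mathrm{id}$ bounds this by $w_1^2/2$.

Now assume the curvature bound, which reads $\nabla^2V\succeq\Lambda^{-1}I$ in canonical coordinates. By (7), the potential of $\tilde\pi_x$ has Hessian at least $\Lambda^{-1}I+S\varrho\succeq\Lambda^{-1}(I-\varrho^2)^{-1}$. Let $m(x)$ be the mean of $\tilde\pi_x$. Differentiation and (F3) give
$$
\nabla\log h_0(x)=S(m(x)-\varrho x),\qquad\nabla^2\log h_0=S\operatorname{Cov}(\tilde\pi_x)S-S\varrho\preceq(\Lambda-1)S\varrho.
$$

Apply (14) to $\pi'=(\mathrm{id},T_1)_\#\pi^G$. By (13) with $T_0=\mathrm{id}$, its right side is at most $w_1^2/2$. With $u\sim\gamma$, (F3) and (7) therefore give
$$
\|m(u)-\mathbb E_{\pi'}[y|u]\|_S\le\sqrt\Lambda\,w_1.
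$$
Moreover, $\mathbb E_{\pi'}[y|u]-\varrho u=\mathbb E_{\pi^G}[e_1|u]$ has $S$-norm at most $w_1$. Hence $\|m(u)-\varrho u\|_S\le(1+\sqrt\Lambda)w_1$. Taylor's formula now yields
$$
\int\log h_0\,d\nu_0=\mathbb E\log h_0(u+e_0)\le(1+\sqrt\Lambda)w_0w_1+\tfrac{\Lambda-1}2w_0^2\le\big(\Lambda-\tfrac12\big)w^2.
$$
Adding $\delta\le w^2/2$ completes the proof. ∎

## Appendix C: Universality and Its Optimality

### C.1 Detailed proof of Theorem 6

For $M=I$ and an isotropic field, the first bound below is the inequality between Wasserstein distance and Stein discrepancy of Ledoux et al. (2015). Courtade et al. (2019) used that inequality for central limit theorems. We follow the interpolation of Ledoux et al. and change the velocity field. This replaces the arithmetic mean of two weights by their harmonic mean.

**Lemma C.1.** *Let $\zeta$ be centered, with covariance $\Sigma\succeq I$ and Stein kernel $\tau$. Let $M\succ0$ have orthonormal eigenvectors $u_k$ and eigenvalues $m_k$. Then*
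$$
W_M^2\big(\operatorname{Law}\zeta,\mathcal N(0,\Sigma)\big)\le\sum_{k,k'}\frac{2m_km_{k'}}{m_k+m_{k'}}\operatorname{Var}(u_k^\top\tau u_{k'}).
$$
*If $\zeta$ is $(\kappa,\sigma)$-weakly dependent, the right side is at most $2\sigma^2\operatorname{loc}(M)$.*

*Proof.* Let $E$ be the symmetric part of $\Sigma-\tau$. In the basis $(u_k)$, define
$$
\Theta_{kk'}=\frac{2m_{k'}}{m_k+m_{k'}}E_{kk'}.
$$
The symmetric part of $\Theta$ is also $E$.

Let $G\sim\mathcal N(0,\Sigma)$ be independent of $(\zeta,\tau)$, and put $\zeta_\theta=\zeta\cos\theta+G\sin\theta$ for $0\le\theta\le\pi/2$. For $\phi\in C_c^\infty$, the Stein identity and Gaussian integration by parts give
$$
\begin{aligned}
\frac d{d\theta}\mathbb E\phi(\zeta_\theta)&=\sin\theta\cos\theta\;\mathbb E\langle\Sigma-\tau,\nabla^2\phi(\zeta_\theta)\rangle\\
&=\sin\theta\cos\theta\;\mathbb E\langle\Theta,\nabla^2\phi(\zeta_\theta)\rangle\\
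&=\cos\theta\;\mathbb E\big[\nabla\phi(\zeta_\theta)^\top\Theta\Sigma^{-1}G\big].
\end{aligned}
$$
The second line uses the symmetry of $\nabla^2\phi$. So the laws of $\zeta_\theta$ solve the continuity equation with velocity $\cos\theta\,\mathbb E[\Theta\Sigma^{-1}G\,|\,\zeta_\theta]$. By (F5), Jensen's inequality and $\Sigma^{-1}\preceq I$,
$$
W_M^2\le\mathbb E\operatorname{tr}(M\Theta\Sigma^{-1}\Theta^\top)\le\sum_{k,k'}\frac{4m_km_{k'}^2}{(m_k+m_{k'})^2}\mathbb EE_{kk'}^2=\sum_{k,k'}\frac{2m_km_{k'}}{m_k+m_{k'}}\mathbb EE_{kk'}^2.
$$
The last step symmetrizes in $k$ and $k'$. Since $\mathbb E\tau=\Sigma$, the quantity $\mathbb EE_{kk'}^2$ is at most the average of $\operatorname{Var}(u_k^\top\tau u_{k'})$ and $\operatorname{Var}(u_{k'}^\top\tau u_k)$. This proves the first bound.

The harmonic mean is at most $2\min(m_k,m_{k'})=2\int_0^\infty\mathbf 1_{m_k>\lambda}\mathbf 1_{m_{k'}>\lambda}\,d\lambda$. Let $d_\lambda\in\mathbb R^n$ be the diagonal of $\mathbf 1_{(\lambda,\infty)}(M)$, so that $d_\lambda(i)=\sum_{m_k>\lambda}u_k(i)^2$. By Definition 3, the sum is at most
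$$
2\int_0^\infty d_\lambda^\top\omega\,d_\lambda\,d\lambda\le2\sigma^2\operatorname{loc}(M).\qquad∎
$$

We now prove the theorem. The matrices $F_0,F_1,J$ commute, so $B=F_0JF_1$ is symmetric and $0\prec B\preceq\|F_0F_1\|J$. Put $\Sigma_i'=\operatorname{Cov}\zeta^{(i)}$ and $M_i'=F_iM_iF_i$. By (3),
$$
M_0'\Sigma_0'M_0'=B\Sigma_1'B.
$$
If $M_0'z=\lambda Bz$ with $z\ne0$, this identity gives $\lambda^2|Bz|^2_{\Sigma_0'}=|Bz|^2_{\Sigma_1'}$, so $\lambda\le\kappa$. Hence $M_0'\preceq\kappa B$, and in the same way $M_1'\preceq\kappa B$. A change of variables and Lemma C.1 with $M=J$ give
$$
w_i^2=W^2_{M_i'}\big(\operatorname{Law}\zeta^{(i)},\mathcal N(0,\Sigma_i')\big)\le2\kappa\sigma^2\|F_0F_1\|\operatorname{loc}(J).
$$
Finally, $w^2\le2w_0^2+2w_1^2$. ∎

### C.2 Verification of Example 5

We apply the Poincaré inequality to a Stein kernel, in the spirit of Chatterjee (2009). Let $V(x)=\frac12x^\top Lx+\sum_iU_i(x_i)$. Since $aI\preceq\nabla^2V\preceq\bar aI$, (F3) gives $\bar a^{-1}I\preceq\operatorname{Cov}x\preceq a^{-1}I$.

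Let $x_t$ solve $dx_t=-\nabla V(x_t)\,dt+\sqrt2\,dW_t$ with $x_0=x$, and let $P_t$ be its semigroup. Let $D_{ts}$ solve $\partial_tD_{ts}=-\nabla^2V(x_t)D_{ts}$ with $D_{ss}=I$, so that $D_{t0}=\partial x_t/\partial x$. Apply the identity
$$
\operatorname{Cov}(\psi,\phi)=\int_0^\infty\mathbb E[\nabla P_t\psi\cdot\nabla\phi]\,dt
$$
to linear functions $\psi$. It shows that $\tau(x)=\int_0^\infty\mathbb E[D_{t0}\,|\,x_0=x]\,dt$ is a Stein kernel of $x-\mathbb Ex$.

By the Feynman–Kac formula for the random walk generated by $-L$,
$$
0\le D_{ts}\le e^{-a(t-s)}e^{-(t-s)L}\quad\text{entrywise}.
$$
The matrix $e^{-tL}$ is symmetric and stochastic, so $\|D_{ts}\|\le e^{-a(t-s)}$. Write $\circ$ for the entrywise product and $u^2=u\circ u$. Jensen's inequality gives
$$
|(D_{ts}^\top u)\circ(D_{s0}v)|^2\le e^{-2at}\langle e^{-(t-s)L}u^2,e^{-sL}v^2\rangle=e^{-2at}\langle u^2,e^{-tL}v^2\rangle.
$$
For a unit vector $z$, Duhamel's formula gives
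$$
\partial_z(u^\top D_{t0}v)=-\int_0^t\sum_iU_i'''(x_s(i))\,(D_{s0}z)_i\,(D_{ts}^\top u)_i\,(D_{s0}v)_i\,ds.
$$
By Cauchy–Schwarz and $|D_{s0}z|\le e^{-as}$, its absolute value is at most $\frac ba e^{-at}\langle u^2,e^{-tL}v^2\rangle^{1/2}$. Integrating in $t$ and using Cauchy–Schwarz again,
$$
|\nabla(u^\top\tau v)|^2\le b^2a^{-3}\langle u^2,(aI+L)^{-1}v^2\rangle.
$$
By (F3), the variance bound of Definition 3 holds with $\omega=b^2a^{-4}(aI+L)^{-1}$, whose norm is $b^2/a^5$. Scaling the field by $\sqrt{\bar a}$ multiplies $\tau$ by $\bar a$ and $\omega$ by $\bar a^2$. ∎

### C.3 Proof of Corollary 7

Let $\ell_i(\lambda)=[\mathbf 1_{[0,\lambda]}(L)]_{ii}$. The function $j$ in (1) decreases from $1$ to $0$, so a change of variables gives
$$
\operatorname{loc}(J)=g^{-2}\int_0^\infty\sum_i\ell_i(x/c)^2\,|j'(x)|\,dx. \tag{15}
$$

**(a)** We use a spectral embedding argument as in Lyons & Oveis Gharan (2018). Let $f$ be the $i$-th column of $\mathbf 1_{(0,\lambda]}(L)$, and put $m=f(i)=|f|^2$. Then $f^\top Lf\le\lambda m$.

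Suppose $m>0$. The entries of $f$ sum to zero, so there is a shortest path from $i$ to $\{f\le m/2\}$, of some length $r\ge1$. Its first $r$ nodes give $m\ge rm^2/4$. Cauchy–Schwarz along its edges gives $\lambda m\ge m^2/(4r)$. Multiplying the two inequalities yields $m\le4\sqrt\lambda$.

Hence $\ell_i(\lambda)\le1/n+4\sqrt\lambda$, and $\ell_i(x/c)^2\le2/n^2+32x/c$. Insert this in (15), using $\int_0^\infty|j'|=1$ and $\int_0^\infty x|j'(x)|\,dx=\int_0^\infty j=\pi^2/4<5/2$.

**(b)** In (15), use $\ell_i(x/c)=\Pi_{ii}$ for $x<c\lambda_+$ and $\ell_i\le1$ otherwise. Symmetries act by signed permutations that commute with $L$. Under a transitive action the diagonal of $\Pi$ is therefore constant, and it equals $\beta/n$. ∎

### C.4 Detailed proof of Theorem 8

**Step 1: The general lower bound.** Here $\Sigma_0=\Sigma_1=I$ and $J\succ0$. So $M_0=M_1=J$, and $C$ is a symmetric function of $J$ with eigenvalues $\rho_k\in(0,1)$.

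Since $\nu_0=\gamma$, identity (8) can be written as
$$
\delta=\int\mathrm{KL}\big(\pi^\star(\cdot|y)\,\big\|\,\mathcal N(Cy,I-A)\big)\,\nu_1(dy).
$$
Let $x'=Cy+(I-A)^{1/2}G$, where $y\sim\nu_1$ and $G\sim\gamma$ are independent. By (F2) and (F3), $x'$ can be coupled with some $x\sim\gamma$ so that
$$
\mathbb E|x-x'|^2\le\mathbb E|x-x'|^2_{(I-A)^{-1}}\le2\delta. \tag{16}
$$

Put $p=Cx$, $p'=Cx'$ and $\bar m=\max(3,m_4)$. Both $p_i$ and $p_i'$ are centered with variance $A_{ii}$. The vector $p$ is Gaussian, and $p'$ is $Ay$ plus an independent Gaussian vector. Additivity of cumulants gives
$$
\mathbb Ep_i^3=0,\qquad\mathbb Ep_i'^3=m_3\sum_lA_{il}^3,\qquad\mathbb Ep_i'^4=3A_{ii}^2+(m_4-3)\sum_lA_{il}^4.
$$
Since $\sum_lA_{il}^2=(A^2)_{ii}\le A_{ii}$, both fourth moments are at most $\bar mA_{ii}^2$. Factor $p_i'^3-p_i^3=(p_i'-p_i)(p_i'^2+p_i'p_i+p_i^2)$. By Cauchy–Schwarz, $\|C\|\le1$ and (16),
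$$
\Big|m_3\sum_{i,l}A_{il}^3\Big|\le\sqrt{2\delta}\,\Big(9\bar m\sum_iA_{ii}^2\Big)^{1/2}.
$$
This is (6).

**Step 2: The torus.** Let $n=N^d$ and $n_c=(1+N/\sqrt c)^d$. The eigenvalues of $L$ are indexed by integer vectors $k\in(-N/2,N/2]^d$, and
$$
16|k|^2/N^2\le\lambda_k=4\sum_{r=1}^d\sin^2(\pi k_r/N)\le4\pi^2|k|^2/N^2.
$$
At most $n_c(1+\sqrt x)^d$ of them satisfy $c\lambda_k\le x$. Every function of $L$ has constant diagonal, and $|j'|$ decays exponentially. So (15), and the same change of variables for the trace, give
$$
\operatorname{loc}(J)\lesssim n_c^2/n,\qquad\operatorname{tr}J\lesssim n_c.
$$
Since $\rho_k^2\le s_k$, we also have $\sum_iA_{ii}^2=(\operatorname{tr}A)^2/n\lesssim n_c^2/n$.

Fourier inversion gives
$$
\sum_{i,l}A_{il}^3=\frac1n\sum_{k,k'}\rho_k^2\,\rho_{k'}^2\,\rho_{k+k'}^2,
$$
and all terms are nonnegative. The box $\Omega=\{k:|k|_\infty\le N/(4\sqrt c)\}$ contains at least $5^{-d}n_c$ frequencies. For $k,k'\in\Omega$, each of $c\lambda_k$, $c\lambda_{k'}$ and $c\lambda_{k+k'}$ is at most $\pi^2d$. The three factors are then bounded below in terms of $d$ and $g$. Thus $\sum_{i,l}A_{il}^3\gtrsim n_c^2/n$.

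Combining (6), (5) and Theorem 6,
$$
n_c^2/n\lesssim\delta\le\tfrac12w^2\lesssim\operatorname{loc}(J)\lesssim n_c^2/n.
$$
Since $n_c^2/n\asymp N^{-d}+(N/c)^d$, this proves (a).

**Step 3: The Brownian reference.** Now $J=sI$ with $s=g^{-2}$, and $C=\rho I$ with $s=\rho/(1-\rho^2)$. Then (6) gives $\delta\ge m_3^2\rho^8n/(18\bar m)$.

Also $w^2=sW_I^2(\nu_1,\gamma)>0$, while (16) gives $2\delta\ge sW_I^2(\operatorname{Law}x',\gamma)$. As $g\to0$ we have $\rho\to1$, so $x'\to y$ in $L^2$. Hence $\liminf\delta/w^2\ge\frac12$, and (5) gives the reverse inequality. This proves (b). ∎
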